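# A Short Proof of the Time-Consistent Mean-Variance Solution with Only Risky Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pun (2018) solved the extended Hamilton-Jacobi-Bellman (HJB) system for continuous-time mean-variance investment without a risk-free asset in terms of an Abel differential equation. We give a short, self-contained proof of this result. We measure every strategy against the time-consistent minimum-variance fund and keep the zero-cost remainder as the control. Wealth then drops out of the HJB system, leaving a single square to be completed. The market may be incomplete and may or may not contain a risk-free asset. Its coefficients are deterministic, its excess covariance matrix is positive-definite, and only integrability in time is required. The proof includes global existence and uniqueness for the Abel equation. When the squared Sharpe ratio of the best zero-cost portfolio is bounded, as it is for continuous coefficients, the same computation proves the equilibrium property without a general verification theorem.

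*JEL Classification:* C61, C72, G11

*Key words:* Time-consistent strategy; Minimum-variance fund; Zero-cost portfolio; Extended HJB system; Abel differential equation

## 1. Introduction

The mean-variance (MV) criterion of Markowitz (1952) was carried over to dynamic markets by Li and Ng (2000) and Zhou and Li (2000), and to continuous-time markets without a risk-free asset by Yao et al. (2014). The strategies in these studies are optimal at the initial date, but the investor would later wish to abandon them. Basak and Chabakauri (2010) constructed an MV strategy free of this defect. Björk et al. (2017) treated such time-consistent strategies as equilibria of a game among the investor's successive selves and described them by an extended Hamilton-Jacobi-Bellman (HJB) system.

When all assets are risky, wealth itself carries risk and the equilibrium depends on it. We know of two derivations for this case. Lam et al. (2016), a preprint later published as Lam et al. (2019), consider two stocks with constant coefficients. They postulate an affine strategy, obtain two coupled integral equations for its coefficients, and prove that these have a unique solution. Pun (2018, Proposition 3.1) allows any number of assets and time-varying coefficients, and reduces the solution to one Abel equation. His proof also begins with an affine strategy. It computes the first two moments of wealth as iterated integrals, resolves an integral equation for the linear coefficient of the value function, and matches powers of wealth in the HJB equation. For solvability it points to a similar integral equation in Björk et al. (2014). Both derivations use a general verification theorem to conclude that the strategy is an equilibrium.

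In this paper, we prove Pun's result by a change of control. We write an arbitrary strategy as full investment in a fund $w$ plus a zero-cost position. For the right choice of $w$, all terms involving wealth cancel, and what remains is a one-period Markowitz problem with zero budget.

The argument is simpler in three respects. First, the moment equations, iterated integrals and auxiliary integral equation are replaced by two pointwise identities, (14) and (15) below. Second, the Abel equation is solved globally in a few lines, because its logarithmic form is Lipschitz. Third, the same two identities give the equilibrium property through the Cauchy-Schwarz inequality, provided that the squared Sharpe ratio $b$ defined in Section 2.1 is bounded. The only outside tools are Itô calculus, linear stochastic differential equations (SDEs) and the Picard-Lindelöf theorem.

The solution formulas are Pun's, and several ingredients have precedents. That the wealth-proportional part of the equilibrium is the time-consistent global minimum-variance (GMV) strategy is visible in both Lam et al. (2016) and Pun (2018). The static two-fund geometry goes back to Merton (1972). For pre-commitment problems, completion of squares is the method of Zhou and Li (2000), and Černý et al. (2024) give a related treatment of markets without a risk-free asset. Equilibrium analysis through the drift and martingale parts of wealth appears in Czichowsky (2013). Hu et al. (2012) solve equilibrium Riccati equations by first modifying them outside the relevant range, as we do for the Abel equation. Our contribution is to use the time-consistent GMV fund as the origin for *all competing strategies*, and to exploit the resulting cancellation.

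Section 2 sets up the problem. Section 3 solves the extended HJB system and verifies the equilibrium. Section 4 reads off the statistical properties of terminal wealth, and Section 5 concludes. The proofs are short and are given in place.

## 2. Game-Theoretic Formulation of the Problem

### 2.1. The Model

There are $p\ge2$ assets, driven on $[0,T]$ by an $m$-dimensional Brownian motion $B$:

$$dS_i(t)/S_i(t)=\mu_i(t)\,dt+\sigma_i(t)'dB(t),\qquad i=1,\dots,p.$$

The coefficients are deterministic Borel functions. Let $\mu$ be the vector of the $\mu_i$, let $\sigma$ be the matrix with rows $\sigma_i'$, and put $\Sigma=\sigma\sigma'$. A prime denotes transposition, a dot denotes a time derivative, and time arguments are often suppressed. A vector $u\in\mathbb R^p$ lists the money held in each asset, so self-financed wealth satisfies

$$dX=u'\mu\,dt+u'\sigma\,dB,\qquad \mathbf 1'u=X. \tag{1}$$

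We use the notation of Pun (2018). A tilde deletes the first entry of a vector or the first row of a matrix, and

$$\beta=\tilde\mu-\tilde{\mathbf 1}\mu_1,\qquad \delta=\tilde\sigma-\tilde{\mathbf 1}\sigma_1',\qquad \Gamma=\delta\delta',\qquad \phi=\delta\sigma_1,\qquad \varsigma_1=\sigma_1'\sigma_1,$$

$$a=\varsigma_1-\phi'\Gamma^{-1}\phi,\qquad b=\beta'\Gamma^{-1}\beta,\qquad c=\mu_1-\phi'\Gamma^{-1}\beta .$$

**Assumption 2.1.** The matrix $\Gamma(t)$ is positive-definite for every $t$, and $\mu,\Sigma,a,b,c$ are integrable on $[0,T]$.

The first condition holds in both cases allowed by Pun's Assumption 2.1, whether the first asset is risky or risk-free. He leaves regularity in time unspecified. The second condition is the integrability needed for the price equations and the integrals in his solution, and it is automatic when $\mu$ and $\sigma$ are continuous. Solutions of differential equations are understood to be absolutely continuous in time. Equations containing time derivatives hold for almost every $t$, and for every $t$ when $\mu$ and $\sigma$ are continuous.

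Let $H=\{z\in\mathbb R^p:\mathbf 1'z=0\}$ be the space of zero-cost portfolios. If $\mathbf 1'u=x$, then $u'\mu=x\mu_1+\tilde u'\beta$ and $\sigma'u=x\sigma_1+\delta'\tilde u$. Hence, for $z\in H$,

$$u'\Sigma u=x^2\varsigma_1+2x\tilde u'\phi+\tilde u'\Gamma\tilde u,\qquad z'\Sigma u=\tilde z'(x\phi+\Gamma\tilde u),\qquad z'\mu=\tilde z'\beta .$$

In particular, $\Sigma$ is positive-definite on $H$. Define two portfolios $\pi$ and $\theta$ by

$$\mathbf 1'\pi=1,\quad \tilde\pi=-\Gamma^{-1}\phi;\qquad\qquad \mathbf 1'\theta=0,\quad \tilde\theta=\Gamma^{-1}\beta .$$

Substitution in the preceding formulas gives

$$z'\Sigma\pi=0,\qquad z'\Sigma\theta=z'\mu\qquad\text{for all } z\in H, \tag{2}$$

$$a=\pi'\Sigma\pi\ge0,\qquad b=\theta'\Sigma\theta=\theta'\mu\ge0,\qquad c=\pi'\mu . \tag{3}$$

Thus $\pi$ is the one-period GMV portfolio, and $b$ is the largest squared Sharpe ratio of a zero-cost portfolio.

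### 2.2. The Equilibrium Value Function

Fix $(t,x)$. A strategy $\mathbf u$ started from $X(t)=x$ is *admissible* if it is progressively measurable for the filtration of the increments of $B$ after $t$, satisfies (1), and

$$\mathbb E_{t,x}\Big[\Big(\int_t^T|u'\mu|\,ds\Big)^2+\int_t^Tu'\Sigma u\,ds\Big]<\infty .$$

Doob's inequality then gives $\mathbb E_{t,x}[\sup_sX(s)^2]<\infty$. By the standard estimate for linear SDEs, an affine feedback $u=Xq_1+q_0$ with deterministic $q_i$, $\mathbf 1'q_1=1$ and $\mathbf 1'q_0=0$ is admissible whenever $q_i'\mu$ and $q_i'\Sigma q_i$ are integrable. This remains true if the feedback is started later from square-integrable wealth. In particular, holding $\tilde u$ constant is admissible.

For a risk tolerance $\lambda\ge0$, the reward is

$$J(t,x,\mathbf u)=\lambda\,\mathbb E_{t,x}[X(T)]-\operatorname{Var}_{t,x}(X(T)).$$

The case $\lambda=0$ is the GMV criterion. The next two definitions follow Björk et al. (2017) and Pun (2018). We allow arbitrary admissible deviations, including constant ones.

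**Definition 2.1.** Let $\mathbf u^*$ be an admissible feedback strategy. Given $(t,x)$ with $t<T$ and an admissible $\hat{\mathbf u}$, let $\mathbf u_h$ follow $\hat{\mathbf u}$ on $[t,t+h)$ and the feedback $\mathbf u^*$ afterwards. We call $\mathbf u^*$ an *equilibrium* if, for all such $(t,x)$ and $\hat{\mathbf u}$,

$$\liminf_{h\downarrow0}\frac{J(t,x,\mathbf u^*)-J(t,x,\mathbf u_h)}{h}\ge0 .$$

Its *equilibrium value function* is $J(t,x,\mathbf u^*)$.

**Definition 2.2.** Put $\mathcal A^u=\partial_t+u'\mu\,\partial_x+\frac12u'\Sigma u\,\partial_{xx}$. The *extended HJB system* for $(V,g)$ is

$$\sup_{u:\ \mathbf 1'u=x}\big\{\mathcal A^uV-(\partial_xg)^2\,u'\Sigma u\big\}=0,\qquad V(T,x)=\lambda x, \tag{4}$$

$$\mathcal A^{u^*}g=0,\qquad g(T,x)=x, \tag{5}$$

where $u^*$ attains the supremum in (4).

By the expressions for $u'\mu$ and $u'\Sigma u$ in Section 2.1, this is exactly the system (6)-(7) of Pun (2018).

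## 3. Time-Consistent Mean-Variance Strategies

### 3.1. Analytical Solution to the Extended HJB System

The following is Proposition 3.1 of Pun (2018), together with the solvability of its Abel equation. We write $e_i(t)$ for his $e_i(t,T)$.

**Proposition 3.1.** *Under Assumption 2.1, the Abel equation*

$$e_2\dot e_2=-a\,e_2^2-b\,(1-e_2)^2,\qquad e_2(T)=1, \tag{6}$$

*has exactly one solution on $[0,T]$, and $e_2\ge1$. Put*

$$e_1(t)=\exp\Big\{\int_t^T\Big[c+\Big(\frac1{e_2}-1\Big)b\Big]ds\Big\},\qquad k_0(t)=\frac{\lambda^2}4\int_t^T\frac b{e_2}\,ds . \tag{7}$$

*Then the system (4)-(5) is solved by*

$$V(t,x)=e_1^2(1-e_2)\,x^2+\lambda e_1x+k_0,\qquad g(t,x)=e_1x+\frac\lambda2\int_t^T\frac b{e_2}\,ds . \tag{8}$$

*The supremum in (4) is attained at exactly one point, namely*

$$u^*=xw+\frac{\lambda}{2e_1e_2}\,\theta,\qquad\text{where}\quad w=\pi+\Big(\frac1{e_2}-1\Big)\theta . \tag{9}$$

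*In coordinates, $u_1^*=x-\tilde{\mathbf 1}'\tilde u^*$ and*

$$\tilde u^*=\Gamma^{-1}\Big(\frac\beta{e_2}-\beta-\phi\Big)x+\frac{\lambda}{2e_1e_2}\,\Gamma^{-1}\beta . \tag{10}$$

For $\lambda>0$, the constant term of $g$ is $2k_0/\lambda$, as in Pun's statement.

*Proof.* **Step 1: the Abel equation.** Consider

$$\ell(t)=\int_t^T\Big[a+b\,\big(1-e^{-|\ell|}\big)^2\Big]ds . \tag{11}$$

The map $r\mapsto(1-e^{-|r|})^2$ is globally Lipschitz, and $a,b$ are integrable. The Picard-Lindelöf theorem, with an integrable Lipschitz constant, therefore gives exactly one continuous solution on $[0,T]$. It is nonnegative because $a,b\ge0$, so $e_2=e^\ell\ge1$ solves (6). Conversely, (6) makes $e_2^2$ nonincreasing. By continuity, any solution then satisfies $e_2\ge1$, and its logarithm solves (11).

**Step 2: wealth drops out.** By (2), (3), (6) and (7), the fund $w$ satisfies

$$w'\mu=-\frac{\dot e_1}{e_1},\qquad w'\Sigma w=-\frac{\dot e_2}{e_2},\qquad e_2\,z'\Sigma w=-(e_2-1)\,z'\mu\quad(z\in H). \tag{12}$$

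For any $u$ with $\mathbf 1'u=x$, set

$$y=e_1x,\qquad v=e_1(u-xw)\in H,\qquad\text{so that}\quad e_1u=yw+v . \tag{13}$$

Regard $y$ as a function of $(t,x)$. The first relation in (12) gives

$$\mathcal A^uy=-y\,w'\mu+(yw+v)'\mu=v'\mu . \tag{14}$$

The chain rule yields $\mathcal A^u(y^2)=2y\,v'\mu+e_1^2u'\Sigma u$. Hence, by the other two relations in (12),

$$\begin{aligned}
\mathcal A^u\big[(e_2-1)y^2\big]+e_1^2u'\Sigma u
&=\dot e_2y^2+2(e_2-1)y\,v'\mu+e_2(yw+v)'\Sigma(yw+v)\\
&=\big[\dot e_2+e_2w'\Sigma w\big]y^2+2\big[(e_2-1)v'\mu+e_2v'\Sigma w\big]y+e_2v'\Sigma v\\
&=e_2\,v'\Sigma v .
\end{aligned} \tag{15}$$

**Step 3: one square.** Put $v^*=\lambda\theta/(2e_2)$. Since $V=\lambda y-(e_2-1)y^2+k_0$ and $\partial_xg=e_1$, identities (14) and (15), followed by (2) and (3), give

$$\mathcal A^uV-(\partial_xg)^2u'\Sigma u=\lambda v'\mu-e_2v'\Sigma v-\frac{\lambda^2b}{4e_2}=-e_2\,(v-v^*)'\Sigma(v-v^*). \tag{16}$$

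As $\Sigma$ is positive-definite on $H$, the supremum is zero and is attained only at $v=v^*$. This is (9), and deleting the first coordinate gives (10). Finally, (14) gives $\mathcal A^{u^*}g=(v^*)'\mu-\lambda b/(2e_2)=0$. The terminal conditions follow from $e_1(T)=e_2(T)=1$. $\square$

**Remark.** Step 2 also shows how to find the solution, because the relations (12) are precisely those that remove $y$ from (14) and (15). The third determines $w$ in terms of $e_2$, the second then becomes the Abel equation, and the first defines $e_1$.

The form of the strategy that singles out no asset (Pun, 2018, Corollary 3.2) follows at once.

**Corollary 3.1.** *Under Assumption 2.1, whenever $\Sigma(t)$ is invertible, the quantities in (9) satisfy*

$$a=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \pi=a\,\Sigma^{-1}\mathbf 1,\qquad c=a\,\mathbf 1'\Sigma^{-1}\mu,\qquad \theta=\Sigma^{-1}(\mu-c\mathbf 1),\qquad b=\mu'\Sigma^{-1}\mu-\frac{c^2}a .$$

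*Proof.* By (2), the vectors $\Sigma\pi$ and $\Sigma\theta-\mu$ are multiples of $\mathbf 1$. Multiplying by $\pi'$ identifies them as $a\mathbf 1$ and $-c\mathbf 1$. Now use $\mathbf 1'\pi=1$ and (3). $\square$

If instead the first asset is risk-free, then $a\equiv0$, $e_2\equiv1$ and $c=\mu_1$. In that case (10) is the deterministic-coefficient strategy of Basak and Chabakauri (2010).

### 3.2. Direct Verification of the Equilibrium

Integrating (14) and (15) along a strategy replaces the verification theorem.

**Theorem 3.1.** *Under Assumption 2.1, the feedback $\mathbf u^*$ in (9) is admissible, and*

$$\mathbb E_{t,x}[X^{\mathbf u^*}(T)]=g(t,x),\qquad J(t,x,\mathbf u^*)=V(t,x).$$

*For every admissible $\hat{\mathbf u}$ and $0<h\le T-t$,*

$$J(t,x,\mathbf u_h)-V(t,x)\le\Big(\int_t^{t+h}b\,ds\Big)\ \mathbb E_{t,x}\int_t^{t+h}e_1^2\,\hat u'\Sigma\hat u\,ds . \tag{17}$$

*Consequently, if $b$ is bounded, in particular if $\mu$ and $\sigma$ are continuous, then $\mathbf u^*$ is an equilibrium with value function $V$.*

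*Proof.* Write $\mathbb E=\mathbb E_{t,x}$. By (2) and (3), the functions $w'\mu$, $w'\Sigma w$, $\theta'\mu$ and $\theta'\Sigma\theta$ are integrable. Hence $\mathbf u^*$ and $\mathbf u_h$ are admissible.

Take any admissible $\mathbf u$, define $v(s)$ by (13) along its wealth process, and put $M(s)=\int_t^se_1u'\sigma\,dB$. Admissibility gives $\mathbb E\int_t^Tv'\Sigma v\,ds<\infty$. Itô's formula, applied to $y$ and to $(e_2-1)y^2$, turns (14) and (15) into

$$X(T)=e_1(t)x+\int_t^Tv'\mu\,ds+M(T), \tag{18}$$

$$\mathbb E[M(T)^2]=(e_2(t)-1)e_1(t)^2x^2+\mathbb E\int_t^Te_2\,v'\Sigma v\,ds . \tag{19}$$

For (19) we used the Itô isometry and the fact that $\int2(e_2-1)e_1X\,dM$ has mean zero. The latter follows from the Burkholder-Davis-Gundy inequality, since $\sup_s|X(s)|$ and $\langle M\rangle_T^{1/2}$ are square-integrable.

Set

$$D=\int_t^T(v-v^*)'\mu\,ds,\qquad \Delta=\mathbb E\int_t^Te_2\,(v-v^*)'\Sigma(v-v^*)\,ds .$$

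Then (18) reads $X(T)=g(t,x)+D+M(T)$. Moreover, (18), (19) and the last equality in (16) give $\lambda\mathbb E[X(T)]-\mathbb E[M(T)^2]=V(t,x)-\Delta$. Expanding the variance of $D+M(T)$, we obtain

$$J(t,x,\mathbf u)=V(t,x)-\Delta-2\,\mathbb E[D\,M(T)]-\operatorname{Var}(D). \tag{20}$$

For $\mathbf u=\mathbf u^*$ we have $D=\Delta=0$, which proves the formulas for $g$ and $V$.

For $\mathbf u=\mathbf u_h$ we have $v=v^*$ after $t+h$. Thus $D$ is known at time $t+h$, and $\mathbb E[DM(T)]=\mathbb E[DM(t+h)]$. By (2) and the Cauchy-Schwarz inequality, $(z'\mu)^2\le b\,z'\Sigma z$ for $z\in H$. Since $e_2\ge1$, a second application gives $\mathbb E[D^2]\le b_h\Delta$, where $b_h=\int_t^{t+h}b\,ds$. Therefore

$$J(t,x,\mathbf u_h)-V(t,x)\le-\Delta+2\sqrt{\Delta\,b_h\,\mathbb E[M(t+h)^2]}\le b_h\,\mathbb E[M(t+h)^2],$$

which is (17). The expectation in (17) tends to zero with $h$ by dominated convergence. If $b$ is bounded, the right-hand side is therefore $o(h)$, as Definition 2.1 requires. $\square$

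## 4. Properties of Time-Consistent Mean-Variance Strategies

The change of control gives the moments of terminal wealth for a whole class of strategies.

**Proposition 4.1.** *Under Assumption 2.1, let $v:[t,T]\to H$ be a deterministic Borel function with $\int_t^Tv'\Sigma v\,ds<\infty$. The strategy $u=Xw+v/e_1$ satisfies*

$$\mathbb E_{t,x}[X(T)]=e_1(t)x+\int_t^Tv'\mu\,ds,\qquad \operatorname{Var}_{t,x}(X(T))=(e_2(t)-1)e_1(t)^2x^2+\int_t^Te_2\,v'\Sigma v\,ds .$$

*The strategy $\mathbf u^*$ maximizes $J(t,x,\cdot)$ over this class.*

*Proof.* The strategy is admissible because $(v'\mu)^2\le b\,v'\Sigma v$. The time integral in (18) is deterministic, so the moments follow from (18) and (19). Since $D$ is also deterministic, (20) reduces to $J=V-\Delta$. $\square$

Taking $v=v^*$ recovers the mean and variance in Pun (2018, Proposition 4.1). Taking $\lambda=0$ shows that, for bounded $b$, full investment in $w$ is a time-consistent GMV strategy. The Abel function also acquires a direct meaning: $e_2$ is the factor by which the variance of a zero-cost position grows when its proceeds, measured by their expected terminal value, are reinvested in $w$.

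**Remark.** For constants $a,b>0$, separating variables in (6) gives

$$\int_1^{e_2(t)}\frac{r\,dr}{ar^2+b(r-1)^2}=T-t .$$

The accepted manuscript of Pun (2018) has the opposite sign of $T-t$ in the formula preceding its equation (15). This does not affect its Proposition 3.1. It does affect the bound $e_2-1\le\sqrt{a/b}$ in its Proposition 4.2, which fails for long horizons because (11) gives $e_2(t)\ge e^{a(T-t)}$.

## 5. Conclusion

Once strategies are measured against the fund $w$, the extended HJB system for a market with deterministic coefficients reduces to one zero-budget quadratic problem at each date. Under Assumption 2.1, this proves Pun's solution in full, with a globally defined Abel function. For bounded $b$, it also proves the equilibrium property directly. Like Pun's proposition, our results construct an equilibrium and do not assert uniqueness among all feedback strategies. Whether a similar cancellation is available with random coefficients is a natural question for further work.
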